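# Far field splitting for many extended sources at unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Far field splitting recovers, from one far field pattern at one frequency, the far fields of the separate components of a source. The known stability estimates require the approximate locations of these components. In the plane, at wave number one, they admit about $R^{1/2}/r$ components of radius $r$ in a disk of radius $R$. We construct an iteratively reweighted $\ell^1$ method that uses no locations, only bounds for $r$, $R$, and the number of components. In every dimension $d\ge2$, and for $1\le r\le R^{1/2}$, we prove that it converges geometrically up to a term linear in the noise and a prescribed truncation error. This holds for all configurations that satisfy the known coherence condition with a smaller constant. It also holds, with high probability, for separated random configurations with as many as
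$$\min\{(R/r)^{d-1},\,(R/r^2)^d\}$$
components, up to logarithmic factors. The sources inside the components are arbitrary and may depend on the locations. Up to factors $R^\varepsilon$, no method can split more components with polynomial stability, even if it is given the locations. For sources of bounded size in a randomly perturbed array, at fixed small relative accuracy, the exact order is $R^{d-1}/\log R$.

Mathematics subject classifications (MSC2020): 35R30, (65N21, 94A12)

Keywords: Inverse source problem, Helmholtz equation, far field splitting, basis pursuit, uncertainty principle

Short title: Far field splitting at unknown locations

## 1 Introduction

A single far field pattern does not determine the source that radiates it. It does determine the convex scattering support [15], but one convex set says little about a source with several components. In that case the natural unknowns are the far fields of the individual components. They are uniquely determined once disjoint balls containing the components are given, and computing them is the *far field splitting* problem. Throughout this article lengths are scaled so that the wave number is one.

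Griesmaier, Hanke, and Sylvester [10] solved this problem by a Galerkin method, which is sensitive to the quality of the given balls. To reduce this sensitivity, Griesmaier and Sylvester [11] introduced a weighted $\ell^1$ formulation and an iteration that updates the balls from the current solution. They demonstrated the success of the iteration numerically, without a convergence proof. Their uncertainty principles [12, 13] later gave stability estimates for given centers $z_1,\dots,z_m$. For planar sources of radius $r$, the hypothesis of [12, Thm. 5.6] has the form
$$\sum_{i\ne j} r\,|z_i-z_j|^{-1/2}\lesssim 1,\qquad j=1,\dots,m. \tag{1.1}$$
In a disk of radius $R$ this allows $m\lesssim R^{1/2}/r$ sources. However, the far field has about $R$ degrees of freedom, and each source occupies only about $r$ of them. Two questions therefore remain. Are the locations needed at all? And how many sources can be split?

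We answer both questions in every dimension $d\ge 2$, for $1\le r\le R^{1/2}$. We describe a reweighted $\ell^1$ iteration that starts without any centers. Its error decays geometrically down to a level set by the noise and by a truncation order $N$ (Theorem 2.1). This is true for every configuration that satisfies the $d$-dimensional form of (1.1), with a constant depending on $N$. If the centers are independent, sufficiently spread out, and separated, it remains true with high probability for
$$m_*(R,r):=\min\{(R/r)^{d-1},\,(R/r^2)^d\} \tag{1.2}$$
sources, up to powers of $N$ and one factor $\log R$. In the plane, with $r\le R^{1/3}$, this replaces $R^{1/2}/r$ by $R/r$. Conversely, no method splits $R^\varepsilon m_*$ sources with polynomial stability. For sources of bounded size at unknown random locations, the factor $\log R$ is necessary as well.

For point sources there are related results in compressed sensing. Tropp [19] went beyond coherence conditions by drawing both the support and the phases of a sparse vector at random, and Fannjiang [8] applied this to point scatterers on a grid. Grids can be avoided by minimizing over measures [4]; see [1] for point scatterers illuminated from many directions. Borcea and Kocyigit [3] studied the resolution of $\ell^1$ imaging for separated points and clusters.

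Extended sources raise further difficulties. They are not sparse, and they cannot themselves be recovered. Even their centers are poorly determined, because a source of radius $r$ may radiate a beam that hardly changes along a distance $r^2$. Finally, sources induced by scattering depend on all the locations, so that random phases cannot be assumed.

Our proof has three parts. First, we cut the far field into sectors of opening about $1/r$. On each sector the parabolic rescaling of Fourier restriction theory (see, e.g., [18]) turns all sources into sources of unit size. Angular windows have been used to locate sources in [9].

Second, we prove a local uncertainty principle: near most of the centers, a windowed backprojection of a non-radiating measure is small compared with the mass of that measure per center. This takes the place of the null space property [6]. Its proof uses symmetrization and contraction [16], as is customary for random measurements (see, e.g., [17]), but here the locations are random and the measurement is fixed.

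Third, we take the peaks of the windowed backprojection as the new centers. We show that each update halves the total strength of the sources that have no center, up to noise and truncation. The idea of recentering from the current solution is that of [11]; see [5, 20] for reweighting in finite dimensions.

Our iteration differs from Algorithm 6.1 of [11], and we make no claim about the convergence of that algorithm. Our constants are large, and they are not meant as parameter choices for computations.

In the next section we state the main theorem. Section 3 treats far fields on narrow sectors, and Section 4 contains the uncertainty principle. We analyze the iteration on one sector in Section 5 and assemble the sectors in Section 6. The converse results are proved in Section 7.

## 2 Far field patterns radiated by many separated sources

Let $\mathcal M$ be the space of finite complex Borel measures on $\mathbb R^d$, with total variation norm $\|\cdot\|_1$. For a compactly supported $f\in\mathcal M$, the outgoing solution of $-\Delta u-u=f$ has, up to a constant factor, the far field pattern
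$$(\mathcal Ff)(\theta)=\int e^{-i\theta\cdot x}\,df(x),\qquad\theta\in S^{d-1}.$$
We give $S^{d-1}$ its normalized surface measure. Balls $B_r(z)$ are closed. The letters $C$ and $c$, when used for constants, denote positive numbers that depend only on $d$.

Let $z_1,\dots,z_m\in B_R(0)$, and let $J\subset\{1,\dots,m\}$ be the set of occupied sites. We consider sources and data with
$$\operatorname{supp}f_j\subset B_r(z_j),\qquad u_j^\infty=\mathcal Ff_j,\qquad \Big\|u^{\infty,\delta}-\sum_{j\in J}u_j^\infty\Big\|_{L^2(S^{d-1})}\le\delta . \tag{2.1}$$
A method that does not know the locations returns an unlabeled list. For two finite lists in $L^2(S^{d-1})$ we therefore define
$$\operatorname{dist}\big((u_j),(v_i)\big):=\min_\pi\sum_j\|u_j-v_{\pi(j)}\|_{L^2(S^{d-1})},$$
where both lists may be padded with zeros and $\pi$ runs over bijections. Missed components and spurious components are both charged in full. This distance satisfies the triangle inequality.

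The method is Algorithm 6.1 below. Its inputs are $u^{\infty,\delta}$, the numbers $R,r,m$, a truncation order $N$, and the number $l$ of updates. It does not use $J$, $\delta$, or the points $z_j$.

**Theorem 2.1.** *For every $d\ge2$ there is an exponent $A=A(d)$ with the following property. Let $r\ge1$, $R\ge\max\{3,r^2\}$, and $z_1,\dots,z_m\in B_R(0)$, and let $N\ge2+\log r$ be an integer. Call $J$ splittable if, for all $f_j\in\mathcal M$, $\delta$, and $u^{\infty,\delta}$ satisfying (2.1), and for all $l\ge0$, every output $(v_i^\infty)$ of Algorithm 6.1 satisfies*
$$\operatorname{dist}\big((u_j^\infty)_{j\in J},(v_i^\infty)\big)\le N^Ar^{\frac{d-1}2}\Big(\sqrt m\,\delta+(2^{-N}+2^{-l})\sum_{j\in J}\|f_j\|_1\Big). \tag{2.2}$$

*(a) Every $J$ is splittable if*
$$\sum_{i\ne j}\Big(\frac{r^2}{|z_i-z_j|}\Big)^{\frac{d-1}2}\le N^{-A},\qquad j=1,\dots,m. \tag{2.3}$$

*(b) Suppose that $z_1,\dots,z_m$ are independent random points, that the sum of their probability densities is at most $\lambda$, and that*
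$$\lambda\,r^{d-1}R\log R\le N^{-A}. \tag{2.4}$$
*Then, with probability at least $1-1/R$, every $J$ with $|z_i-z_j|\ge N^Ar^2$ for all distinct $i,j\in J$ is splittable.*

Apart from $N^A$, the factor multiplying $\delta$ is the square root of the total number $mr^{d-1}$ of unknown modes. Some truncation term is unavoidable, since splitting is ill-posed [11, Sect. 4]. The product $\lambda r^{d-1}R$ bounds, up to a constant, the expected number of balls $B_r(z_j)$ met by a line. Thus (2.4) asks the ensemble to be optically thin.

**Example 2.2.** Consider the cubes of a grid of spacing $a$ that lie in $B_R(0)$, and assume that there is at least one. In each cube choose a point uniformly from the concentric cube of side $a/2$, independently of the other points. We call this a *random array*. It has $m\asymp(R/a)^d$ points at mutual distance at least $a/2$, and $\lambda=(2/a)^d$. Theorem 2.1(b) applies to the whole array if
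$$a\ge2\max\big\{(N^Ar^{d-1}R\log R)^{1/d},\,N^Ar^2\big\}.$$
For fixed $r$ and $N$ this allows $m\asymp R^{d-1}/\log R$. For $N=l\asymp(\log R)^2$ the last term of (2.2) is smaller than any power of $1/R$, relative to $\sum\|f_j\|_1$, and $m$ may be as large as $m_*(R,r)$ divided by a power of $\log R$. ⋄

**Remark 2.3.** The event in part (b) depends only on the locations. The theorem therefore covers waves scattered by penetrable inclusions with contrasts $q_j$ supported in $B_r(z_j)$. Here $f_j=q_ju$, where $u$ is the total field, and all multiple scattering is included.

## 3 Far field patterns on narrow sectors

Put $s=8r$, and let $U$ be the closed unit ball of $\mathbb R^{d-1}$. Given $\alpha\in S^{d-1}$, choose orthonormal coordinates $x=(x',x_d)$ with $\alpha=(0,1)$, and define for $\xi\in U$
$$\theta_\alpha(\xi)=\Big(\frac\xi s,\sqrt{1-\frac{|\xi|^2}{s^2}}\Big),\qquad \Phi(\xi)=\Big(\xi,\ s^2\sqrt{1-\frac{|\xi|^2}{s^2}}-s^2\Big),\qquad L_\alpha x=\Big(\frac{x'}s,\frac{x_d}{s^2}\Big).$$
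Then $\theta_\alpha(\xi)\cdot x=x_d+\Phi(\xi)\cdot L_\alpha x$ and $|\Phi|\le2$. We write
$$e_y(\xi)=e^{-i\Phi(\xi)\cdot y},\qquad E\mu=\int e_y\,d\mu(y).$$
If $\tilde f$ is the image of the measure $e^{-ix_d}f$ under $L_\alpha$, then
$$(\mathcal Ff)\circ\theta_\alpha=E\tilde f,\qquad\|\tilde f\|_1=\|f\|_1. \tag{3.1}$$
A source in $B_r(z)$ becomes a source in $B_1(L_\alpha z)$.

Fix a sufficiently large integer $k=k(d)\ge d+1$. Let $w$ be the probability density on $U$ proportional to $(1-|\xi|^2)^{k+1}$, and let $H=L^2(U,w\,d\xi)$. A norm without subscript is the norm of $H$. The *backprojection* of $g\in H$ is
$$E^*g(y)=\langle g,e_y\rangle=\int_Ug(\xi)e^{i\Phi(\xi)\cdot y}w(\xi)\,d\xi .$$
The derivatives of $\Phi$ are bounded on $2U$ uniformly in $s\ge8$, and the Hessian of its last component is at most $-I$. Stationary phase [14, Sect. 7.7] therefore gives
$$|E^*p(y)|\le C\|p\|_{C^k(U)}(1+|y|)^{-\frac{d-1}2}. \tag{3.2}$$
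By density, $E^*$ maps $H$ into $C_0(\mathbb R^d)$. Plancherel's theorem in $y'$ shows that
$$\int_{\mathbb R^{d-1}}|E^*g(y',y_d)|^2\,dy'\le C\|g\|^2\qquad\text{for every }y_d. \tag{3.3}$$

Let $\Pi_n$ be the space of polynomials in $\xi$ of degree at most $n$. We call $\sigma(p):=\max|E^*p|$ the *strength* of $p$.

**Lemma 3.1.** *There are an integer $b=b(d)\ge1$ and a linear map $G$ from polynomials to $\mathcal M$, with $EGp=p$, such that the following hold for all $n\ge2$.*

*(a) Every $p\in\Pi_n$ satisfies*
$$\|p\|_{L^\infty(U)}\le n^b\|p\|,\qquad\int(1+|y|)\,d|Gp|(y)\le n^b\|p\|,\qquad|E^*p(y)|\le\frac{n^b\|p\|}{(1+|y|)^{1/2}}.$$

*(b) Every $p\in\Pi_n$ satisfies $n^{-b}\|p\|\le\sigma(p)\le\|p\|$, and $|E^*p(y)|\le\sigma(p)/8$ for $|y|\ge64n^{4b}$.*

*(c) If $f\in\mathcal M$ is supported in $B_a(\zeta)$, then $Ef=e_\zeta p+E\nu$ with $p\in\Pi_n$ and $\|\nu\|_1\le Ce^{17a}2^{-n}\|f\|_1$.*

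*Proof.* Markov's inequality $\|\nabla p\|_{L^\infty(U)}\le Cn^2\|p\|_{L^\infty(U)}$ shows that $|p|$ is at least half its maximum on the intersection of $U$ with a ball of radius $cn^{-2}$ centered in $U$. This set has $w$-measure at least $cn^{-2(d+k)}$. Hence $\|p\|_{L^\infty(U)}\le Cn^{d+k}\|p\|$, and repeated use of Markov's inequality gives $\|p\|_{C^k(U)}\le Cn^{d+3k}\|p\|$.

Extend $p$ by a fixed bounded linear extension operator to a $C^k$ function supported in $2U$. Let $Gp$ be the measure on the hyperplane $y_d=0$ whose density is the inverse Fourier transform of this extension. Then $EGp=p$, and the density is bounded by $C\|p\|_{C^k(U)}(1+|y'|)^{-k}$. Together with (3.2) this proves (a); constants are absorbed into $n^b$ because $n\ge2$.

Next, $\|p\|^2=\langle p,EGp\rangle\le\sigma(p)\,n^b\|p\|$, while $\sigma(p)\le\|p\|$ by the Cauchy–Schwarz inequality. Therefore $|E^*p(y)|\le n^{2b}\sigma(p)|y|^{-1/2}$, which gives (b).

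For (c) we may take $\zeta=0$. For $\xi\in U$, the map $t\mapsto\Phi(t\xi)$ extends holomorphically to $|t|\le4$, with norm at most $17$. By Cauchy's estimate, the homogeneous Taylor polynomials $p_i$ of $Ef$ satisfy $|p_i|\le4^{-i}e^{17a}\|f\|_1$ on $U$. Take $p=\sum_{i\le n}p_i$ and $\nu=\sum_{i>n}Gp_i$, and use $\sum_{i>n}i^b4^{-i}\le C2^{-n}$. ∎

## 4 A local uncertainty principle

Let $K=E^*1$, so that $E^*Eh=K*h$ and $K(0)=1$. Given a large parameter $P$, we put
$$\eta=P^{-2d-2},\qquad D=\eta^{-3},\qquad\gamma=PD\sqrt m. \tag{4.1}$$
With the window $\chi(y)=\max\{0,\min\{1,2-|y|/D\}\}$ we split $K$ into
$$K_{\rm near}=\chi K,\qquad K_{\rm far}=(1-\chi)K.$$
Both kernels have Lipschitz constant at most $3$. Moreover $|K_{\rm near}|\le1$, and $|K_{\rm far}|\le CD^{-1/2}$ by (3.2).

We call a family $(y_j)$ of at most $m$ points *admissible* if $|y_i-y_j|\ge8D$ for $i\ne j$ and
$$\sum_j|(K_{\rm far}*h)(y_j)|\le\eta\|h\|_1+\sqrt m\,\|Eh\|\qquad\text{for all }h\in\mathcal M. \tag{4.2}$$
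For such a family and a continuous function $v$ we write
$$[v]:=\sum_j\max_{B_P(y_j)}|v| .$$
The separation alone implies
$$[K_{\rm near}*h]\le\|h\|_1. \tag{4.3}$$
The next theorem improves this by a factor $P$ for measures that radiate little.

**Theorem 4.1.** *If $P$ is sufficiently large, depending only on $d$, and $(y_j)$ is admissible, then*
$$[K_{\rm near}*h]\le P^{-1}\big(\|h\|_1+\gamma\|Eh\|\big)\qquad\text{for all }h\in\mathcal M.$$

*Proof.* We first apply (4.2) to $h=\sum_jc_j\delta_{y_j}$ with $|c_j|\le1$. Since $(K_{\rm near}*h)(y_j)=c_j$, we find
$$\|Eh\|^2=\sum_j\overline{c_j}\,(K*h)(y_j)\le2m+\sqrt m\,\|Eh\|.$$
Hence $\|Eh\|\le2\sqrt m$. By duality, $\sum_j|E^*g(y_j)|\le2\sqrt m\,\|g\|$ for all $g\in H$.

Now let $h$ be arbitrary. Since $K_{\rm near}*h=E^*Eh-K_{\rm far}*h$, we obtain
$$\sum_j|(K_{\rm near}*h)(y_j+x)|\le\eta\|h\|_1+3\sqrt m\,\|Eh\| \tag{4.4}$$
for $x=0$. Translating $h$ changes neither norm on the right, so (4.4) holds for every $x$.

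Choose a $(6P)^{-1}$-net in $B_P(0)$ with at most $(18P^2)^d$ points. On $B_P(y_j)$ the function $K_{\rm near}*h$ has Lipschitz constant at most $3|h|(B_{3D}(y_j))$, and the balls $B_{3D}(y_j)$ are disjoint. Summing (4.4) over the net yields
$$[K_{\rm near}*h]\le\Big(\frac1{2P}+(18P^2)^d\eta\Big)\|h\|_1+3(18P^2)^d\sqrt m\,\|Eh\|.$$
The claim follows from (4.1). ∎

We will apply this to *expansions* $\mathbf c=(\mu,(q_\zeta))$. An expansion consists of a measure $\mu\in\mathcal M$ and polynomials $q_\zeta\in\Pi_n$ attached to finitely many centers $\zeta\in\mathbb R^d$. Its far field and its *windowed backprojection* are
$$E\mathbf c=E\mu+\sum_\zeta e_\zeta q_\zeta,\qquad W\mathbf c=K_{\rm near}*\mu+\sum_\zeta(\chi E^*q_\zeta)(\cdot-\zeta).$$

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, every expansion satisfies*
$$[W\mathbf c]\le P^{-1}\Big(\|\mu\|_1+2n^b\sum_\zeta\|q_\zeta\|+\gamma\|E\mathbf c\|\Big).$$

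*Proof.* Let $h=\mu+\sum_\zeta(Gq_\zeta)(\cdot-\zeta)$. Then $Eh=E\mathbf c$ and $\|h\|_1\le\|\mu\|_1+n^b\sum\|q_\zeta\|$. For $q\in\Pi_n$ we have
$$(\chi E^*q-K_{\rm near}*Gq)(x)=\int\big(\chi(x)-\chi(x-y)\big)K(x-y)\,dGq(y).$$
The integrand is bounded by $|y|/D$. For fixed $y$ and $\zeta$ it vanishes on all but at most two of the balls $B_P(y_j-\zeta)$. Lemma 3.1(a) therefore gives $[W\mathbf c-K_{\rm near}*h]\le2D^{-1}n^b\sum\|q_\zeta\|$. Since $D\ge2P$, the claim follows from Theorem 4.1. ∎

It remains to show that random points satisfy (4.2). We use the symmetrization and contraction inequalities [16, Sect. 6.1 and Thm. 4.12] in the following combined form. Let $y_j$ be independent random points, let $\epsilon_j$ be uniform random signs independent of each other and of the points, and let $\mathcal G$ be a countable, uniformly bounded class of real Borel functions. Then, for $t>0$,
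$$\mathbb E\exp\Big(t\sup_{g\in\mathcal G}\sum_j\big(|g(y_j)|-\mathbb E|g(y_j)|\big)\Big)\le\mathbb E\exp\Big(4t\sup_{g\in\mathcal G}\Big|\sum_j\epsilon_jg(y_j)\Big|\Big). \tag{4.5}$$

**Proposition 4.3.** *Let $P$ be sufficiently large, depending only on $d$. Let $R\ge3$ and $1\le T\le R$, and assume that $T\ge R^{1/3}$ or $\eta\le(\log R)^{-3}$. Let $y_1,\dots,y_m$ be independent random points in $B_R(0)\cap\{|y_d|\le T\}$ whose densities add up to at most $\Lambda$, where*
$$\Lambda T\log R\le\eta^{3d+2}. \tag{4.6}$$
*Then $R\ge1/\eta$, and (4.2) holds for $y_1,\dots,y_m$ with probability at least $1-R^{-d}$.*

*Proof.* Integrating the densities gives $1\le m\le C\Lambda TR^{d-1}\le(\eta R)^{d-1}$. Thus $R\ge1/\eta$ and $m\le R^{d-1}$.

For fixed $h$, the Cauchy–Schwarz inequality, (3.3), and (4.6) show that
$$\begin{aligned}\sum_j\mathbb E|(K_{\rm far}*h)(y_j)|&\le\sum_j\mathbb E|E^*Eh(y_j)|+\Lambda\|K_{\rm near}\|_{L^1}\|h\|_1\\&\le(Cm\Lambda T)^{1/2}\|Eh\|+C\Lambda D^d\|h\|_1\le\frac{\sqrt m}2\|Eh\|+\frac\eta4\|h\|_1.\end{aligned} \tag{4.7}$$
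Let $X$ be the supremum on the left of (4.5) for the class of functions $\operatorname{Re}(K_{\rm far}*h)$ with $\|h\|_1\le1$. This class is separable in $C(B_R(0))$, so (4.5) applies. If $X\le\eta/4$, then (4.2) follows by applying this bound and (4.7) to $h$ and to $ih$. It therefore suffices to estimate $\mathbb P(X>\eta/4)$.

The supremum on the right of (4.5) is at most $\sup_x|Y(x)|$, where
$$Y(x)=\sum_j\epsilon_jK_{\rm far}(y_j-x).$$
For $|x|\ge R^{2d+2}$, (3.2) gives $|Y(x)|\le CmR^{-d-1}\le\eta/32$. In the ball $|x|\le R^{2d+2}$ choose an $R^{-d-1}$-net with at most $R^{k_0}$ points, where $k_0=d(3d+4)$. Since $Y$ has Lipschitz constant at most $3m$, we get
$$\sup_x|Y(x)|\le\frac\eta{32}+2\max_{x,\,\iota}\operatorname{Re}\big(\iota Y(x)\big),$$
where $x$ runs over the net and $\iota$ over $\{\pm1,\pm i\}$. By independence and $1+a\le e^a$,
$$\mathbb E\,e^{8t\operatorname{Re}(\iota Y(x))}\le e^{I(x)},\qquad I(x):=\Lambda\int_{|y_d|\le T}\big(\cosh(8t|K_{\rm far}(y-x)|)-1\big)\,dy.$$

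We choose $t=8(k_0+d+3)\eta^{-1}\log R$ and claim that $I(x)\le\log R$. Where $8t|K_{\rm far}|\le1$ we use $\cosh a-1\le a^2$ and (3.3). This part of $I(x)$ is at most
$$Ct^2\Lambda T\le C\eta^{3d}\log R.$$
Everywhere we have $8t|K_{\rm far}|\le C\eta^{1/2}\log R$. If $\eta\le(\log R)^{-3}$, this is at most $C\eta^{1/6}\le1$, and there is no other part. Otherwise $T\ge R^{1/3}$, so that $\Lambda\le\eta^{3d+2}R^{-1/3}$. By (3.2), the set where $8t|K_{\rm far}|>1$ lies in a ball of radius $Ct^2$, and there the integrand is at most $R^{1/6}$. This part of $I(x)$ is at most
$$C\Lambda t^{2d}R^{1/6}\le C\eta^{d+2}R^{-1/6}(\log R)^{2d}\le C\eta^{d+2}.$$
The claim follows because $\eta$ is small.

Combining these estimates with (4.5), we obtain
$$\mathbb P(X>\eta/4)\le e^{-t\eta/4}\,\mathbb Ee^{tX}\le4R^{k_0+1}e^{-t\eta/8}=4R^{-d-2}\le R^{-d}.\qquad∎$$

## 5 Iteratively reweighted $\ell^1$ splitting on one sector

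Given $N\ge2$, we fix
$$\rho=64N^{4b},\qquad n=N+25(\rho+1),\qquad\omega=\frac1{8n^b},\qquad Q=128n^{4b},\qquad P=C_0Q, \tag{5.1}$$
and define $\eta,D,\gamma$ by (4.1). Here $C_0=C_0(d)\ge2$ is a sufficiently large constant. The constants $C$ below do not depend on $C_0$. All of $\rho,n,Q,P,1/\eta,D$ are bounded by a power of $N$ that depends only on $d$.

Let $g\in H$ be the data. For a finite set $\mathcal C$ of centers, we minimize
$$\Psi(\mathbf c)=\|\mu\|_1+\omega\sum_{\zeta\in\mathcal C}\|q_\zeta\|+\gamma\|E\mathbf c-g\| \tag{5.2}$$
over all expansions with centers in $\mathcal C$. Sources are thus allowed everywhere, but they are cheaper at the current centers. As in the square-root lasso [2], the residual is not squared, so that the noise level is not needed. The functional is convex. It has a minimizer by weak* compactness, since $E^*H\subset C_0(\mathbb R^d)$. Any minimizer may be used.

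A point $\zeta\in B_{R+\rho}(0)$ is a *peak* of a continuous function $v$ if it is the lexicographically first point at which $|v|$ attains its maximum over $B_Q(\zeta)$. Distinct peaks are more than $Q$ apart, so there are finitely many. The iteration is
$$\mathcal C_0=\emptyset,\qquad\mathbf c^{(l)}\text{ minimizes (5.2) with }\mathcal C=\mathcal C_l,\qquad\mathcal C_{l+1}=\{\text{peaks of }W\mathbf c^{(l)}\}. \tag{5.3}$$

For the rest of this section, $(y_j)$ is an admissible family in $B_R(0)$, and $f_j\in\mathcal M$ is supported in $B_1(y_j)$. We put
$$u_j=Ef_j,\qquad M=\sum_j\|f_j\|_1,\qquad\delta_0=\Big\|g-\sum_ju_j\Big\|,\qquad\varepsilon=\gamma\delta_0+2^{-N}M.$$
A center $\zeta\in\mathcal C_l$ is *genuine* for $j$ if $|\zeta-y_j|\le\rho$, and *spurious* if there is no such $j$. An index with a genuine center is *captured*, and the other indices are *missed*. Since $2\rho<Q<D$, genuine centers and captured indices correspond one to one.

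**Theorem 5.1.** *Write $\mathbf c^{(l)}=(\mu,(q_\zeta))$. Put $v_j=e_\zeta q_\zeta$ if $\zeta\in\mathcal C_l$ is genuine for $j$, and $v_j=0$ if $j$ is missed. Then*
$$\sum_j\|u_j-v_j\|_{L^\infty(U)}+\sum_{\zeta\text{ spurious}}\|q_\zeta\|_{L^\infty(U)}\le Cn^{4b}(\varepsilon+2^{-l}M).$$

We prepare the proof by constructing two expansions of the exact far field. Lemma 3.1(c) gives
$$u_j=e_{y_j}p_j+E\nu_j,\qquad p_j\in\Pi_N,\qquad\|\nu_j\|_1\le C2^{-N}\|f_j\|_1. \tag{5.4}$$
The progress of the iteration is measured by
$$S_l:=\sum_{j\text{ missed by }\mathcal C_l}\sigma(p_j).$$
Fix $l$. If $j$ is captured by $\zeta_j$, then $f_j$ is supported in $B_{\rho+1}(\zeta_j)$. Since $e^{17}<2^{25}$, Lemma 3.1(c) also gives
$$u_j=e_{\zeta_j}q_j^0+E\nu_j',\qquad q_j^0\in\Pi_n,\qquad\|\nu_j'\|_1\le C2^{-N}\|f_j\|_1. \tag{5.5}$$

Let $\mathbf c^1$ be the expansion obtained by adding (5.5) over the captured indices and (5.4) over the missed ones. Its measure part $\nu$ satisfies $\|\nu\|_1\le C\varepsilon$. Let $\mathbf c^0$ be obtained from $\mathbf c^1$ by replacing the polynomial $p_j$ at each missed $y_j$ with the measure $(Gp_j)(\cdot-y_j)$. Then $E\mathbf c^0=E\mathbf c^1=\sum u_j$, and the centers of $\mathbf c^0$ lie in $\mathcal C_l$. By Lemma 3.1, its measure part $\mu^0$ satisfies
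$$\Theta:=\|\mu^0\|_1+\gamma\delta_0\le N^{2b}S_l+C\varepsilon. \tag{5.6}$$
We abbreviate $\mathbf c=\mathbf c^{(l)}$, denote the polynomials of $\mathbf c-\mathbf c^0$ by $a_\zeta$, and set
$$X=\sum_{\zeta\text{ genuine}}\|a_\zeta\|,\qquad Y=\sum_{\zeta\text{ spurious}}\|a_\zeta\|,\qquad Z=\gamma\|E\mathbf c-g\|.$$
Note that $a_\zeta=q_\zeta$ for spurious $\zeta$. The proof of Theorem 5.1 rests on two lemmas. The first holds regardless of how many spurious centers there are.

**Lemma 5.2.** *We have $\omega X\le\Theta$ and $\|\mu\|_1+\omega Y+Z\le2\Theta$.*

*Proof.* From $\Psi(\mathbf c)\le\Psi(\mathbf c^0)$ and the triangle inequality,
$$\|\mu\|_1+\omega Y+Z\le\Theta+\omega X. \tag{5.7}$$
Let $\zeta$ be genuine for $j$. By Lemma 3.1(b) there is a point $x_\zeta\in B_{Q/2}(\zeta)\subset B_P(y_j)$ with
$$|(\chi E^*a_\zeta)(x_\zeta-\zeta)|\ge n^{-b}\|a_\zeta\|=8\omega\|a_\zeta\|.$$
Any other center $\zeta'$ is at distance at least $Q/2$ from $x_\zeta$. By Lemma 3.1(a), it contributes at most $n^b(Q/2)^{-1/2}\|a_{\zeta'}\|=\omega\|a_{\zeta'}\|$ to $W(\mathbf c-\mathbf c^0)(x_\zeta)$. Because of the window, each $\zeta'$ contributes at no more than one of the points $x_\zeta$. Summing over the genuine centers and using (4.3), we find
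$$8\omega X\le[W(\mathbf c-\mathbf c^0)]+\|\mu-\mu^0\|_1+\omega(X+Y).$$
Since $2n^b/P\le\omega$, Corollary 4.2 gives
$$[W(\mathbf c-\mathbf c^0)]\le\|\mu-\mu^0\|_1+\omega(X+Y)+Z+\gamma\delta_0.$$
Together with (5.7), these estimates yield
$$8\omega X\le2(\|\mu\|_1+\omega Y+Z)+2\Theta+2\omega X\le4\Theta+4\omega X.$$
This is the first claim, and the second follows from (5.7). ∎

**Lemma 5.3.** *If $C_0$ is sufficiently large, then $S_{l+1}\le\frac12S_l+C\varepsilon$.*

*Proof.* Define the local errors
$$\beta_j=\max_{B_P(y_j)}\big|W\mathbf c-E^*(e_{y_j}p_j)\big|.$$
On $B_P(y_j)$, the window around the $j$th center of $\mathbf c^1$ equals one, and the windows around its other centers vanish. Moreover $e_{\zeta_j}q_j^0-e_{y_j}p_j=E(\nu_j-\nu_j')$ for captured $j$. Hence (4.3), (5.4), and (5.5) imply
$$\sum_j\beta_j\le[W(\mathbf c-\mathbf c^1)]+C\varepsilon.$$
By Corollary 4.2, Lemma 5.2, and (5.6),
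$$[W(\mathbf c-\mathbf c^1)]\le\frac{\|\mu\|_1+\|\nu\|_1+2n^b(X+Y+N^bS_l)+Z+\gamma\delta_0}P\le\frac{Cn^{4b}}P(S_l+\varepsilon).$$
For large $C_0$ we conclude that
$$\sum_j\beta_j\le\tfrac18S_l+C\varepsilon. \tag{5.8}$$

Suppose that $\beta_j<\sigma(p_j)/4$. We have $E^*(e_{y_j}p_j)=(E^*p_j)(\cdot-y_j)$. By Lemma 3.1(b), $|W\mathbf c|$ exceeds $\frac34\sigma(p_j)$ somewhere in $B_\rho(y_j)$, and it is less than $\frac38\sigma(p_j)$ on $B_P(y_j)\setminus B_\rho(y_j)$. The lexicographically first maximizer $\zeta$ of $|W\mathbf c|$ on $B_P(y_j)$ therefore lies in $B_\rho(y_j)$. It is a peak, because $B_Q(\zeta)\subset B_P(y_j)$. So $j$ is captured by $\mathcal C_{l+1}$.

Consequently $S_{l+1}\le4\sum_j\beta_j$, and (5.8) finishes the proof. ∎

*Proof of Theorem 5.1.* By (5.4) we have $S_0\le CM$, so Lemma 5.3 gives $S_l\le C(\varepsilon+2^{-l}M)$. By Lemma 3.1, (5.4), and (5.5), the quantity to be estimated is at most
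$$n^b(X+Y)+N^{2b}S_l+C\varepsilon.$$
Lemma 5.2 and (5.6) bound this by $Cn^{4b}(S_l+\varepsilon)$. ∎

## 6 Splitting the whole far field pattern

Let $\mathcal D$ be a maximal $(2s)^{-1}$-separated subset of $S^{d-1}$. It has at most $Cr^{d-1}$ elements, and the sectors $\theta_\alpha(U)$, $\alpha\in\mathcal D$, cover the sphere with bounded overlap. We fix a partition of $S^{d-1}$ into Borel sets $\Omega_\alpha\subset\theta_\alpha(U)$, and we put $\tau=s^2\rho$. One source may receive different centers in different sectors, so the last step of the algorithm collects the pieces that belong together.

---

**Algorithm 6.1** Far field splitting at unknown locations

Input: $u^{\infty,\delta}$, $R$, $r$, $m$, $N$, $l$.

1. For each $\alpha\in\mathcal D$, run (5.3) with $g=u^{\infty,\delta}\circ\theta_\alpha$ to obtain $\mathcal C_l$ and $\mathbf c^{(l)}=(\mu,(q_\zeta))$.
2. For each $\alpha$ and each $\zeta\in\mathcal C_l$, form a *piece*: the function equal to $(e_\zeta q_\zeta)\circ\theta_\alpha^{-1}$ on $\Omega_\alpha$ and to zero elsewhere. Its *position* is $L_\alpha^{-1}\zeta$.
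3. The *load* of a piece is the sum of the $L^2(S^{d-1})$ norms of all remaining pieces within distance $2\tau$ of it, itself included. Select a piece of largest load. Output the sum $v_i^\infty$ of the group of remaining pieces within distance $2\tau$ of it, and remove this group. Repeat until no pieces remain.

---

*Proof of Theorem 2.1.* We choose $A$ so large that, in both cases, $|z_i-z_j|\ge8Ds^2$ for distinct $i,j\in J$. The points $y_j=L_\alpha z_j$ lie in $B_R(0)$ and satisfy $|y_i-y_j|\ge|z_i-z_j|/s^2\ge8D$. We first show that $(y_j)_{j\in J}$ is admissible for every $\alpha\in\mathcal D$.

In case (a), fix $x\in\mathbb R^d$ and let $y_j$ be a nearest point of the family. Then $|y_i-x|\ge|y_i-y_j|/2$ for all $i$. By (3.2) and (2.3),
$$\sum_i|K_{\rm far}(y_i-x)|\le CD^{-1/2}+CN^{-A}\le\eta$$
if $C_0$ and $A$ are large. Integrating against $|h|$ gives (4.2).

In case (b) we apply Proposition 4.3 with $T=R/r^2$ and $\Lambda=\lambda s^{d+1}$. Since
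$$\Lambda T\log R=8^{d+1}\lambda r^{d-1}R\log R,$$
condition (2.4) implies (4.6) for large $A$. If $T<R^{1/3}$, then $r>R^{1/3}$. In that case $3N\ge\log R$, and so $\eta\le(3N)^{-3}\le(\log R)^{-3}$. The proposition therefore applies to every sector. The probability that (4.2) fails in some sector is at most
$$Cr^{d-1}R^{-d}\le CR^{-(d+1)/2}\le1/R,$$
because $R\ge1/\eta\ge C_0$. Inequality (4.2) passes to all subfamilies, which proves admissibility.

By (3.1), Theorem 5.1 now applies in each sector. Denote its noise level $\delta_0$ by $\delta_\alpha$. A change of variables and the bounded overlap give $\sum_\alpha\delta_\alpha^2\le Cr^{d-1}\delta^2$, and hence $\sum_\alpha\delta_\alpha\le Cr^{d-1}\delta$. We call a piece genuine or spurious according to its center. Let $\tilde u_j$ be the sum of the pieces that are genuine for $j$, and let $V$ be the sum of the norms of all spurious pieces. Each $\Omega_\alpha$ has measure at most $Cr^{1-d}$. Summing Theorem 5.1 over the sectors, we obtain
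$$\sum_{j\in J}\|u_j^\infty-\tilde u_j\|_{L^2(S^{d-1})}+V\le Cn^{4b}r^{\frac{d-1}2}\Big(\gamma\delta+(2^{-N}+2^{-l})\sum_{j\in J}\|f_j\|_1\Big). \tag{6.1}$$

It remains to examine step 3. The pieces that are genuine for $j$ have positions in $B_\tau(z_j)$. A group has diameter at most $4\tau$, so it contains genuine pieces of at most one source. Let $\Gamma_j$ be the first group that contains a genuine piece of $j$. When this group is formed, all genuine pieces of $j$ are still available, and they lie within $2\tau$ of each other. The maximal load is then at least the sum of their norms. Hence the total norm of the genuine pieces of $j$ outside $\Gamma_j$ is at most the total norm of the spurious pieces inside $\Gamma_j$.

Match $u_j^\infty$ with the sum of $\Gamma_j$, or with zero if $j$ has no genuine piece. Match all other outputs with zero. The cost of this matching is at most
$$\sum_{j\in J}\|u_j^\infty-\tilde u_j\|_{L^2(S^{d-1})}+3V.$$
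Since $\gamma=PD\sqrt m$ and $n^{4b}PD$ is bounded by a power of $N$, estimate (2.2) follows from (6.1). ∎

**Remark 6.2.** Let $\varepsilon_*$ denote the right hand side of (2.2), and suppose that $\|u_j^\infty\|_{L^2(S^{d-1})}>2\varepsilon_*$ for all $j\in J$. The matching above shows that the outputs of norm greater than $\varepsilon_*$ correspond one to one to the sources. The piece selected for $\Gamma_j$ lies within $3\tau$ of $z_j$. The balls of radius $3\tau+r$ around these selected pieces are disjoint and contain the sources. The algorithm then produces the a priori information that is assumed in [10, 11].

## 7 Limits of far field splitting

We first give two obstructions that are present even when the locations are known. For $|x|\le2R$, the Taylor polynomial of $e^{-i\theta\cdot x}$ of degree $\lceil12R\rceil$ has error at most $2^{-R}$ on the sphere. Let $\mathcal V_R$ be the space of restrictions to $S^{d-1}$ of polynomials of at most this degree. Then $\dim\mathcal V_R\le CR^{d-1}$, and there is a linear map $\mathcal T$ into $\mathcal V_R$ with
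$$\|\mathcal Ff-\mathcal Tf\|_{L^2(S^{d-1})}\le2^{-R}\|f\|_1\qquad\text{whenever }\operatorname{supp}f\subset B_{2R}(0). \tag{7.1}$$

**Proposition 7.1.** *(a) Let $1\le r\le R$ and $m\ge C(R/r)^{d-1}$, with $C$ sufficiently large. For any $z_1,\dots,z_m\in B_R(0)$ there are sources $f_j$ in $B_r(z_j)$ with*
$$\sum_j\|f_j\|_1=1,\qquad\sum_j\|\mathcal Ff_j\|_{L^2}\ge cr^{-\frac{d-1}2},\qquad\Big\|\sum_j\mathcal Ff_j\Big\|_{L^2}\le2^{-R}.$$

*(b) Let $\varepsilon>0$, $r\ge r_0(\varepsilon,d)$, and $|z_1-z_2|\le r^{2-\varepsilon}$. There are sources $f_j$ in $B_r(z_j)$, $j=1,2$, such that for every $k$*
$$\|f_j\|_1\le C,\qquad\|\mathcal Ff_1\|_{L^2}\ge cr^{-\frac{d-1}2},\qquad\|\mathcal Ff_1+\mathcal Ff_2\|_{L^2}\le C_{k,\varepsilon}r^{-k}.$$

*Proof.* (a) Consider measures $f_j$ on the points of $z_j+(\pi\sqrt d\,\mathbb Z^{d-1}\times\{0\})$ that lie in $B_r(z_j)$. The number of these points is comparable to $r^{d-1}$. The function $|\mathcal Ff_j|$ is periodic in $\theta'$, and the unit ball of $\mathbb R^{d-1}$ contains a period cell. Parseval's identity therefore gives $\|\mathcal Ff_j\|_{L^2}\ge cr^{-(d-1)/2}\|f_j\|_1$. For large $C$, the dimension of the space of such tuples $(f_j)$ exceeds $\dim\mathcal V_R$. Some nonzero tuple thus satisfies $\mathcal T\sum_jf_j=0$. Normalize it and apply (7.1).

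(b) We may assume that $z_1=0$ and $z_2=(0,a)$ with $a\ge0$. If $a\le4$, take $f_1=-f_2=\delta_{z_1}$. Otherwise fix a nonzero smooth function $\phi$ supported in $U$, write $\vartheta=(1-|\theta'|^2)^{1/2}$, and put
$$\phi_0(\theta')=\phi(\sqrt a\,\theta'),\qquad\phi_1=\phi_0\cos(a\vartheta),\qquad\phi_2=\phi_0\,\frac{\sin(a\vartheta)}\vartheta.$$
On the sphere, $\phi_1+i\theta_d\phi_2=e^{ia\theta_d}\phi_0$. All derivatives of the functions $\phi_i(\cdot/\sqrt a)$ are bounded uniformly in $a$. Hence $\phi_i=\mathcal Fg_i$ for measures $g_i$ on $\{x_d=0\}$ with $\|g_i\|_1\le C$, whose mass outside $B_{r-1}(0)$ is at most $C_k(a/r^2)^k$ for every $k$.

Take a smooth radial $\psi$ supported in $B_1(0)$ with $\mathcal F\psi=1$, and set
$$f_1=\psi*g_0,\qquad f_2=-(\psi*g_1+\partial_d\psi*g_2)(\cdot-z_2).$$
Then $\mathcal Ff_1=-\mathcal Ff_2=\phi_0$, and $\|\phi_0\|_{L^2}\ge ca^{-(d-1)/4}$. Restricting the $g_i$ to $B_{r-1}(0)$ proves the claim. ∎

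Now fix $\varepsilon>0$, let $1\le r\le R^{1/2}$, and suppose that $m\ge R^\varepsilon m_*(R,r)$ with $R$ large. If the minimum in (1.2) is its first term, part (a) applies. Otherwise $r\ge R^{1/(d+1)}$, and two of the centers are within $Cr^2R^{-\varepsilon/d}$ of each other, so part (b) applies. In either case there are sources of bounded total mass whose split is at distance at least $cr^{-(d-1)/2}$ from zero, while their total far field is smaller than any power of $1/R$. This excludes, for every method, an estimate with a polynomial stability constant and a truncation term smaller than every power of $1/R$.

The logarithm in (2.4) is needed for sources of bounded size, because their locations have to be determined. The proof is a covering argument of a kind familiar from sparse recovery (see, e.g., [7]).

**Theorem 7.2.** *Let $0<t<1$ and $R\ge3$, and consider a random array of spacing $a\ge a_0(d)$ in $B_R(0)$. Suppose that some map from $L^2(S^{d-1})$ to finite lists has the following property with probability at least $1/2$: for all sources $f_j=\pm\delta_{z_j}$ and all data within $t\sqrt m$ of $\sum_j\mathcal Ff_j$, its output is within distance $m/4$ of $(\mathcal Ff_j)_j$. Then*
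$$m\le C_t\,R^{d-1}/\log R,$$
*where $C_t$ depends only on $t$ and $d$.*

For a sufficiently small fixed $t$, Theorem 2.1 with $r=1$ and fixed large $N=l$ provides such a map with $m\asymp R^{d-1}/\log R$. This order is therefore exact.

*Proof.* Since $m\le CR^d$, we may assume that $R$ is so large that $m2^{-R}\le t/2$. For every configuration, averaging over the signs shows that they can be chosen with $\|\sum_j\mathcal Ff_j\|_{L^2}\le\sqrt m$. The ball of radius $2\sqrt m$ in $\mathcal V_R$ has a $(t\sqrt m/2)$-net with at most $(9/t)^{CR^{d-1}}$ points. By (7.1), we can assign to each configuration a net point within $t\sqrt m$ of its far field.

Suppose that two configurations $(z_j)$ and $(z_j')$ on which the map succeeds are assigned the same net point. Their splits are then within distance $m/2$ of each other. Each component has norm one, and there is $c_1=c_1(d)$ such that $\|\mathcal F\delta_x\pm\mathcal F\delta_y\|_{L^2}\ge1$ for $|x-y|\ge c_1$. Hence at least $m/2$ of the points $z_j$ are within $c_1$ of a point of the second configuration. For $a>2c_1$, this point is $z_j'$.

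For fixed $(z_j')$, this event has probability at most $2^m(Ca^{-d})^{m/2}\le a^{-m/2}$, provided that $a_0$ is large. Summing over the net, we obtain
$$\tfrac12\le(9/t)^{CR^{d-1}}a^{-m/2},\qquad\text{and so}\qquad m\log a\le C_tR^{d-1}.$$
In particular $m\le C_tR^{d-1}$. Since $m\asymp(R/a)^d$, this implies $a^d\ge c_tR$. Thus $\log a\ge c\log R$ for large $R$, and the theorem follows. ∎

**Example 7.3.** For $d\ge3$, low density and separation alone do not suffice in Theorem 2.1(b). Choose $a\asymp R^{2/5}$ with $(a/2\pi)^2\in\mathbb N+\frac12$, and a nonzero smooth $\psi$ supported in $B_1(0)$. Put $f=\sum_{z\in a\mathbb Z^d}\psi(z/R)\delta_z$. Poisson summation gives
$$\mathcal Ff(\theta)=(R/a)^d\sum_{\nu\in\mathbb Z^d}\widehat\psi\big(R(\theta-2\pi\nu/a)\big).$$
Every point $2\pi\nu/a$ is at distance at least $ca^{-2}$ from the sphere, and $R/a^2\asymp R^{1/5}$. So $\mathcal Ff$ is smaller than any power of $1/R$, and this periodic array cannot be split with polynomial stability. The random array with the same spacing satisfies the assumptions of Theorem 2.1(b) for $r=1$, $N\asymp(\log R)^2$, and large $R$. ⋄

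## Conclusions

We have shown that far field splitting needs no a priori locations if the sources satisfy the coherence condition (2.3), or if they are separated, randomly placed, and optically thin in the sense of (2.4). In both cases a reweighted $\ell^1$ iteration converges geometrically, up to noise and truncation, for arbitrary sources in the individual balls. For $1\le r\le R^{1/2}$, the largest number of sources that can be split with polynomial stability is $\min\{(R/r)^{d-1},(R/r^2)^d\}$ up to factors $R^\varepsilon$, whether or not the locations are known, and random arrays attain it. We have not optimized the exponent $A$, and we do not know whether the logarithm in (2.4) is needed for large sources.
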